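# MINIMAX KULLBACK-LEIBLER SHAPES FOR STRONGLY UNIMODAL GROSS-ERROR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morgenthaler and Hurvich showed that a compact, convex class of sufficiently regular shapes contains a unique member with smallest maximal Kullback-Leibler divergence. We extend this to a family of non-convex classes that includes their strongly unimodal gross-error neighborhoods of the Gaussian. On the line we find all extremal points of these neighborhoods, disproving a conjecture of theirs, and confine the least favorable shapes to a finite-dimensional family. In every dimension we show that a one-sided Huber shape has the largest divergence from the Gaussian. For fixed contamination and no symmetry restriction, we solve the minimax problem in closed form up to an error $o(1/d)$ as the dimension $d$ grows.

*Key words and phrases:* Robustness, Kullback-Leibler divergence, strong unimodality, extremal points, Gaussian isoperimetry, localization.

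## 1. Introduction

Huber (1964) based robust inference on one shape chosen to suit a whole class $\mathcal F$. Morgenthaler and Hurvich (1991) proposed to make that choice with the divergence $I(F;G)=\int f\log(f/g)$, by solving
$$R=\inf_{G\in\mathcal F}\ \sup_{F\in\mathcal F}I(F;G).\tag{1.1}$$
Their Proposition 3.3 gives a unique solution when $\mathcal F$ is compact and convex, the densities are positive and bounded, and the entropy is bounded on $\mathcal F$.

For the problem in which $G$ is unrestricted, the general result is due to Kemperman (1974); see also Haussler (1997). Nakiboğlu (2019) treats all Rényi divergences, and we quote the Kullback-Leibler case of his Theorem 1 and Lemma 19. Let $R^*$ be the unrestricted value, and let $F_\pi$ be the mixture under a prior $\pi$. Then $R^*$ is the supremum of $\int I(F;F_\pi)\,d\pi$ over finitely supported priors. If $R^*<\infty$, there is a unique solution $G^*$, it lies in the closed convex hull of $\mathcal F$, and
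$$\sup_{F\in\mathcal F}I(F;G)\ge R^*+I(G^*;G)\qquad\text{for all }G.\tag{1.2}$$

The leading examples of Morgenthaler and Hurvich are not convex. Fix $0<\epsilon<1$, put $\delta=1-\epsilon$, and let $\Phi$ and $\varphi$ be the standard normal distribution and density in any dimension. Define
$$AS_d=\{F\text{ on }\mathbb R^d:\ f\ge\delta\varphi,\ -\log f\text{ convex}\}.$$
Their classes are $AS=AS_1$ and its subset $SU$ of symmetric shapes. They passed to convex hulls, conjectured a one-parameter list of extremal points, and computed numerically. Three questions remain, which the general theory does not answer:

i) Is there a unique best shape within the class itself?

ii) Which shapes are extremal, and which of them can be least favorable?

iii) What are the solution and its value?

Section 3 answers the first question by a generalization of their Proposition 3.3. It also classifies the extremal shapes on the line and reduces the least favorable ones to a finite-dimensional family. Section 4 answers the third question for $AS_d$ as $d\to\infty$. Both $R$ and $R^*$ equal
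$$K-\frac{\tau m}{4d}+o(1/d),$$
and $G^*$ is within divergence $o(1/d)$ of a normal law with variance $(1-\tau/d)^{-1}$ per coordinate. The constants are explicit. If $k>0$ solves $\Phi(k)+\varphi(k)/k=1/\delta$, then
$$K=\log\delta+\frac{\delta\varphi(k)}{k^3},\quad m=\delta\varphi(k)\Big(\frac1k+\frac2{k^3}\Big),\quad q=\frac{\delta k\varphi(k)}6,\quad \tau=\frac m{1+q}.\tag{1.3}$$

## 2. An example

For a nonempty closed set $S\subset\mathbb R^d$, put
$$f_S(x)=\delta\varphi(x)\exp(\operatorname{dist}(x,S)^2/2).$$
Up to a constant, $-\log f_S$ is the convex function $\sup_{s\in S}(s\cdot x-|s|^2/2)$. Hence $f_S$ defines a member of $AS_d$ whenever its integral is one.

A symmetric interval $S$ gives Huber's least favorable density. The half-space $\{e\cdot x\le k\}$, with $|e|=1$, gives a one-sided version, which we call $H_e$.

*Example.* Take $d=1$ and $S=l\mathbb Z$. The integral of $f_S$ is continuous in $l$. It tends to $\delta$ as $l\to0$ and to $\infty$ as $l\to\infty$, so some $l$ gives a member of $SU$.

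Suppose this member is a mixture of shapes in $SU$. Almost every component must equal $\delta\varphi$ on $S$. Its logarithm then lies below the tangents to $\log(\delta\varphi)$ at these points. The component is therefore at most $f_S$, and so equals $f_S$.

Thus $f_S$ is extremal, although $\log f_S$ has infinitely many corners. The densities $f_\lambda$ in Section 3.3 of Morgenthaler and Hurvich (1991) have at most two. Their conjecture that the $f_\lambda$ exhaust the extremal points fails for every $\epsilon$.

This construction suggests writing every $F\in AS_d$ as
$$f=\delta\varphi a,\qquad a=e^u,\qquad u=r^2/2,\qquad r\ge0.$$
We keep this notation throughout. The symbol $E$ denotes expectation under $\Phi$, and $Z$ is a univariate standard normal variable.

## 3. Strongly unimodal shapes

### 3.1 *Selection without convexity*

Csiszár and Matúš (2003) used geometric means to project a single distribution onto a log-convex family. The same device serves for (1.1).

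**PROPOSITION 3.1.** *Let $\mathcal F$ be a set of absolutely continuous distributions that is closed in $L^1$ and has $R<\infty$. Assume that*

i) *for any $G_0,G_1\in\mathcal F$, some $G\in\mathcal F$ has $g\ge\sqrt{g_0g_1}$;*

ii) *for each $\eta>0$ there is $\eta'>0$ such that $G(D)\ge\eta$ implies $F(D)\ge\eta'$, for all $F,G\in\mathcal F$ and all Borel sets $D$.*

*Then* (1.1) *has a unique solution $G^\circ$, and every minimizing sequence converges to it in $L^1$.*

PROOF. Suppose that $G_0,G_1$ have finite maximal divergence and that $\int\sqrt{g_0g_1}\le1-2\eta$. Take $G$ from i), and let $D=\{\sqrt{g_0g_1}\le(1-\eta)g\}$. Then
$$2\eta\le\int(g-\sqrt{g_0g_1})\le G(D)+\eta.$$
By ii), $F(D)\ge\eta'$ for every $F\in\mathcal F$, and so
$$I(F;G)\le\tfrac12I(F;G_0)+\tfrac12I(F;G_1)-\eta\eta'.$$
Every minimizing sequence is consequently Cauchy in Hellinger distance. Its limit lies in $\mathcal F$ and is a solution, by lower semicontinuity of $I$. Interlacing two minimizing sequences proves uniqueness. □

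Condition ii) holds for any $L^1$-compact class of positive densities. Otherwise, passing to limits would give $F,G\in\mathcal F$ and sets $D_n$ with $F(D_n)\to0$ and $\liminf G(D_n)>0$, contrary to $G\ll F$.

A convex class satisfies i) with the arithmetic mean. If it is also closed and has bounded entropy, then $R=R^*$ is at most the oscillation of the entropy. Thus Proposition 3.1 contains the result of Morgenthaler and Hurvich.

*Example.* The class $\{N(\mu,1):|\mu|\le1\}$ satisfies the assumptions, with $G^\circ=\Phi$ and $R=1/2$. The centered normal law with variance 2 shows that $R^*\le(\log2)/2$. Hence $G^\circ$ need not be Kemperman's $G^*$.

The classes $AS_d$ and $SU$ satisfy i), because normalizing a geometric mean can only increase it. The remaining assumptions are verified next.

### 3.2 *Huber's shape and the divergence from the Gaussian*

For $\kappa>0$ and $0<\sigma\le1$, let $a_o=\exp((\sigma Z-\kappa)_+^2/2)$ and
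$$A(\kappa,\sigma^2)=Ea_o,\qquad B(\kappa,\sigma^2)=E(a_o\log a_o).$$
We omit the second argument when $\sigma=1$. Then
$$A(\kappa)=\Phi(\kappa)+\varphi(\kappa)/\kappa,\qquad A'(\kappa)=-\varphi(\kappa)/\kappa^2,\qquad B(\kappa)=\varphi(\kappa)/\kappa^3.$$
Define $h$ by $h(A(\kappa,\sigma^2),\sigma^2)=B(\kappa,\sigma^2)$, with $h(1)=0$. At $\sigma=1$ and the argument $A(\kappa)$,
$$h'=1+3/\kappa^2,\qquad h''=6/(\kappa\varphi(\kappa)).\tag{3.1}$$

Both $A$ and $B$ are integrals of fixed functions against the normal density with mean $-\kappa$ and variance $\sigma^2$. The integrands and their parameter derivatives decay exponentially. Hence both functions are smooth up to $\sigma=1$ and satisfy the heat equation. At $\sigma=1$ this gives
$$\frac{\partial h}{\partial\sigma^2}=\tfrac12(B''-h'A'')=\tfrac12h''A'^2.\tag{3.2}$$

Meckes and Meckes (2014) give dimension-dependent bounds on the divergence of an isotropic log-concave law from the Gaussian. The gross-error constraint permits a sharp bound that is free of the dimension. The proof combines isoperimetry with a single-crossing argument, of the kind Morgenthaler and Hurvich used for entropy.

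**PROPOSITION 3.2.** (a) *Let $r\ge0$ be $\sigma$-Lipschitz on $\mathbb R^d$, and suppose that $a=e^{r^2/2}$ has $Ea=A(\kappa,\sigma^2)$. Then $E\chi(a)\le E\chi(a_o)$ for every differentiable convex $\chi$ on $[1,\infty)$. If $d=\sigma=1$ and equality holds for $\chi(a)=a\log a$, then $r(z)=(z-\kappa)_+$ or $r(z)=(-z-\kappa)_+$.*

(b) *For every $F\in AS_d$ the function $r$ is 1-Lipschitz, and*
$$I(F;\Phi)\le I(H_e;\Phi)=K.$$

PROOF. (a) The Gaussian isoperimetric inequality (Borell (1975), Sudakov and Tsirel'son (1978)) states that the $s$-neighborhood of a set of measure $\Phi(z)$ has measure at least $\Phi(z+s)$. Apply it to the sublevel sets of $r$. It follows that $r$ has the law of $T(Z)$, where $T\ge0$ is nondecreasing and $\sigma$-Lipschitz. We may therefore take $a=e^{T(Z)^2/2}$.

The difference $T(z)-(\sigma z-\kappa)_+$ is nonnegative up to $\kappa/\sigma$ and nonincreasing afterwards. Since $Ea=Ea_o$, there is a finite $z_0$ with $a\ge a_o$ to its left and $a\le a_o$ to its right. Hence
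$$\chi(a_o)-\chi(a)\ge\chi'(a)(a_o-a)\ge\chi'(a(z_0))(a_o-a).$$
Taking expectations proves the inequality.

In the equality case, strict convexity shows that $r$ has the law of $(Z-\kappa)_+$. The functions $z-r(z)$ and $z-r(-z)$ are nondecreasing. If both eventually exceeded some $\kappa'>\kappa$, we would have $P(Z>\kappa+t)\le2P(Z>\kappa'+t)$ for all large $t$, which is false. For one choice of sign, therefore, $r(\pm z)\ge(z-\kappa)_+$ everywhere. Equality of the laws forces equality of the functions.

(b) Since $|x|^2/2-u$ is convex, for each $x$ there is a vector $p$ with
$$0\le u(y)\le u(x)+p\cdot(y-x)+|y-x|^2/2\qquad\text{for all }y.$$
The choice $y=x-p$ gives $|p|\le r(x)$, and then $r(y)\le r(x)+|y-x|$. Now apply (a), using $Ea=1/\delta=A(k)$ and $I(F;\Phi)=\log\delta+\delta E(ua)$. □

We shall need a tail estimate. There are $C,c_0>0$, depending only on $\epsilon$, such that for every 1-Lipschitz $r\ge0$ with $Ea\le2/\delta$, and every $t\ge0$,
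$$\Phi(D)\le e^{-t^2}\quad\Longrightarrow\quad E[(1+u)a1_D]\le Ce^{-c_0t}.\tag{3.3}$$
To see this, let $A(\kappa)=2/\delta$. The function $a\cosh(\kappa r/2)$ is a positive combination of the increasing convex functions $a(\log a)^j$, so (a) bounds its expectation uniformly. Splitting $D$ according to whether $r\le t$ gives (3.3), with $c_0=\kappa/4$.

In $AS_d$ the values $r(0)$ are bounded, since $r$ is 1-Lipschitz and $Ea$ is fixed. Any sequence thus has a subsequence along which $r$ converges locally uniformly. By (3.3), $a$ and $ua$ then converge in $L^1(\Phi)$. It follows that $AS_d$ and $SU$ are compact and that $I(\cdot\,;\Phi)$ is continuous on them. Also $R\le K$, so Proposition 3.1 applies to these classes.

We also record the standard identity
$$\int I(F;G)\,d\pi=\int I(F;\Phi)\,d\pi-I(F_\pi;\Phi)+I(F_\pi;G),\tag{3.4}$$
which holds for every prior $\pi$ on $AS_d$.

### 3.3 *Extremal shapes on the line*

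Let $\mathcal F$ be $AS$ or $SU$, and put $\psi=-\log f$. A zero of $u$ is a *contact point*. There $\psi$ is differentiable and has the same tangent as $-\log(\delta\varphi)$. The components of $\{u>0\}$ are *gaps*, and the points where $\psi'$ jumps are *knots*.

Suppose that $\psi$ is piecewise linear on a gap, with $n<\infty$ knots. Give the gap the index $(n-2)_+$ if it is bounded, and $n$ if it is a half-line. Every other gap, including the whole line, has infinite index. The index of $F\in AS$ is the sum over its gaps.

For $SU$ we make two changes. A gap and its mirror image are counted once. A bounded gap containing zero, on which $\psi$ is piecewise linear with $n<\infty$ knots in $[0,\infty)$, has index $n-1$.

The index counts degrees of freedom, an idea taken from Fradelizi and Guédon (2006). They treat finitely many integral constraints, whereas here there is a constraint at every point.

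**PROPOSITION 3.3.** *Let $\mathcal F$ be $AS$ or $SU$. A shape of index at most one is not a nontrivial mixture of members of $\mathcal F$. Every other shape is the midpoint of two distinct members. The extremal points of the convex hull of $\mathcal F$ are therefore exactly the shapes of index at most one.*

PROOF. Suppose that the index is at least two. We construct a two-dimensional space of functions $v$ whose sufficiently small members satisfy
$$\psi\pm v\ \text{convex},\qquad |v|\le u.\tag{3.5}$$
For $SU$ the functions are to be even, so we construct them on the positive half-line and reflect. There are three cases.

*The measure $\psi''$ has infinite support in some gap.* Choose four disjoint compact intervals in that gap, each with positive $\psi''$-mass. Let $v''$ be a linear combination of the four restrictions of $\psi''$, subject to $\int v''=\int xv''=0$. Then $v$ can be taken to have compact support in the gap.

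*There is no contact point, and $\psi$ has finitely many linear pieces.* Use the span of $1$ and $\psi$.

*There is a contact point, and each gap has finitely many linear pieces.* Use continuous piecewise linear functions with knots among those of $\psi$, vanishing off a given gap and on its pieces adjacent to contact points. The dimension of this space is the index of the gap, so one or two gaps suffice.

Condition (3.5) holds in each case. Indeed, $u$ is positive on the support of $v$, and it grows quadratically in any direction in which that support is unbounded.

Now put $f_\pm=2f/(1+e^{\pm v})$. Then $f_++f_-=2f$ and $f_\pm\ge fe^{-|v|}\ge\delta\varphi$. Moreover,
$$-\log f_\pm=\log(e^\psi+e^{\psi\pm v})-\log2$$
is convex. The map $v\mapsto\int f_+-1$ is continuous and odd, so it vanishes somewhere on a small circle about zero. This gives the midpoint representation.

Conversely, suppose that the index is at most one and that $f=\int\tilde f\,d\pi$. The class is locally uniformly bounded, so both sides are continuous and the identity holds everywhere. Put $w=\tilde f/f$, which has $\pi$-mean one at each point. The following assertions hold $\pi$-almost surely.

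On the contact set $w\ge1$, and hence $w=1$. On a linear piece adjacent to a contact point, the tangent inequality gives $w\le1$, and again $w=1$. On every linear piece $w$ is log-concave. Thus $w\ge1$, and so $w=1$, on the middle piece of a bounded gap with two knots.

This leaves at most one gap, up to reflection in the case of $SU$. Over that gap $\int f(w-1)=0$.

If the gap is bounded, it has one inner knot $\lambda$, or a symmetric pair $\pm\lambda$. Were $w(\lambda)>1$, log-concavity would give $w>1$ between the outer knots, violating the mass condition. So $w(\lambda)\le1$, and therefore $w(\lambda)=1$. It follows that $w\ge1$ on the gap, whence $w=1$.

If the gap is a half-line, say to the right, it has one knot $\lambda$. On $[\lambda,\infty)$ the function $w$ is log-concave and starts at one. Unless $w=1$, the mass condition makes $w-1$ change sign once, from positive to negative, and then $\int_\lambda^\infty xf(w-1)\,dx<0$. This integral has $\pi$-mean zero, so $w=1$. □

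### 3.4 *Least favorable shapes on the line*

An extremal shape can have infinitely many gaps. A least favorable one cannot.

**PROPOSITION 3.4.** *Let $\mathcal F$ be $AS$ or $SU$, let $G$ have density $g\ge\delta\varphi$, and put $M=\sup_{F\in\mathcal F}I(F;G)$. The supremum is attained. Every maximizer has index at most one and at most $3+3/M$ gaps. The solution $G^*$ is a mixture of shapes with index at most one and at most $3+3/R^*$ gaps.*

Here $M\ge R^*>0$, and each such gap has at most four knots. The shapes in question thus depend on a bounded number of real parameters.

PROOF. We have $I(F;G)=\int fu-\int f\log(g/(\delta\varphi))$. By Section 3.2 and Fatou's lemma, this is finite and upper semicontinuous in $F$. So a maximizer $F$ exists. By strict convexity and Proposition 3.3, its index is at most one.

Let $D$ be a bounded gap, or a half-line $(s,\infty)$ starting at a contact point $s>0$. In $SU$, include its mirror image. Put
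$$p=\int_D(f-\delta\varphi),\qquad U=\int_Dfu\ge p,$$
and suppose that $p>0$. Replace $f$ by $\delta\varphi$ on $D$, and divide the result by $1-p$. The tangents agree at contact points, so this gives a member $\tilde F$ of $\mathcal F$. Since $g\ge\delta\varphi$,
$$(1-p)M\ge(1-p)I(\tilde F;G)\ge M-U-(1-p)\log(1-p).$$
Consequently
$$M\le p+(U-p)/p.\tag{3.6}$$

On a gap of length $2l$ we have $u\le l^2/2$. Hence $p\le U\le l^2/2$ and
$$U-p\le\int_Du(f-\delta\varphi)\le pl^2/2.$$
By (3.6), every bounded gap has length at least $2\sqrt M$.

For the half-line, put $\mu_j=\int_Dr^jf$. Since $r'\le1$ and $r\le x-s$ for $x>s$, we have, for $j\ge1$ and almost every such $x$,
$$(r^jf)'\le jr^{j-1}f-sr^jf.$$
Integration gives $s\mu_j\le j\mu_{j-1}$. Therefore
$$p\le U=\mu_2/2\le s^{-2},\qquad U-p=\int_Df(u-1+e^{-u})\le\mu_4/8\le3U/s^2.$$
If $s^2\ge6$, then $U\le2p$, and (3.6) yields $M\le7/s^2$.

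No gap can therefore start to the right of $s_0=\max(6,7/M)^{1/2}$, and the same argument applies on the left. The number of gaps is at most $2+s_0/\sqrt M\le3+3/M$.

Finally, $\int I(F;\Phi)\,d\pi-I(F_\pi;\Phi)$ is upper semicontinuous on the compact set of priors. By Kemperman's theorem its maximum is at least $R^*$. Apply (3.4) to a maximizing prior, with $G=G^*$. We obtain $F_\pi=G^*$ and $I(F;G^*)=R^*$ for $\pi$-almost every $F$. The last assertion now follows from the first two. □

## 4. High dimensions and selection of several shapes

### 4.1 *The minimax solution*

Let $N_d$ be the centered spherical normal law with variance $(1-\tau/d)^{-1}$ per coordinate, with constants as in (1.3).

**PROPOSITION 4.1.** *Fix $0<\epsilon<1$ and let $\mathcal F=AS_d$. As $d\to\infty$,*
$$R=K-\frac{\tau m}{4d}+o(1/d),\qquad R^*=K-\frac{\tau m}{4d}+o(1/d).$$
*Furthermore, $I(G^*;N_d)=o(1/d)$ and $I(G^*;G^\circ)=o(1/d)$.*

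We use three published facts.

(L) Suppose two continuous integrable functions on $\mathbb R^d$ have positive integrals. Then both have positive integrals along some segment, possibly degenerate, with respect to a weight $\ell^{d-1}$, where $\ell\ge0$ is affine (Lovász and Simonovits (1993); see also Kannan *et al.* (1995)).

(C) If a density $e^{-\psi}$ on an interval has $\psi''\ge\sigma^{-2}$, the increasing map that carries $Z$ to it is $\sigma$-Lipschitz (Caffarelli (2000)).

(D) If log-concave laws on the line converge weakly to a nondegenerate law, their densities converge almost everywhere to its density (see Cule and Samworth (2010)).

PROOF. Put $W=|x|^2-d$, so that $EW=0$ and $EW^2=2d$. Unless an argument is shown, $A$, $B$ and their derivatives are evaluated at $k$, and $h''$ at $1/\delta$. Thus $m=\delta A''$ and $q=\delta/h''$. For $a_o(z)=\exp((z-k)_+^2/2)$ we have
$$E(a_oZ)=E(a_o(Z-k)_+)=-A',\qquad E(a_o(Z^2-1))=A''.\tag{4.1}$$

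*Step 1: the lower bound.* Fix $\theta>0$ and put $\lambda=d/\theta$. Let $F$ have
$$r=(w-|x-\lambda e_1|)_+,$$
with $w$ chosen to give total mass one. This is a shape from Section 2, with $S$ the complement of a ball. Let $\bar F$ be its average over all rotations. By (3.4),
$$R^*\ge I(F;\Phi)-I(\bar F;\Phi).\tag{4.2}$$

Write
$$V=W-x_1^2+1,\quad \Lambda=(\lambda^2+d-1)^{1/2},\quad\sigma=\lambda/\Lambda,\quad k_d=\Lambda-w,\quad L=\log^2d.$$
Under $\Phi$, the variable $V$ is independent of $x_1$, with mean zero and variance $2(d-1)$. Also $\sigma^2=1-\theta^2/d+O(d^{-2})$. Consider the events
$$D_1=\{|x_1|\le L,\ |V|\le2L\sqrt d\},\qquad D_2=\{|x_1|\le L,\ |W|\le L\sqrt d\}.$$
For large $d$ we have $D_2\subset D_1$ and $\Phi(D_2^c)\le4e^{-L^2/8}$. By (3.3), their complements contribute $o(1/d)$ to $Ea$ and $E(ua)$.

On $D_1$, expansion of $|x-\lambda e_1|=(\Lambda^2-2\lambda x_1+x_1^2+V)^{1/2}$ gives
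$$r=\Big(\sigma x_1-k_d-\frac{\theta V}{2d}\Big)_++O(L^2d^{-3/2}).\tag{4.3}$$
Since $Ea=A(k)$ and the variables $a$ are uniformly integrable, (4.3) forces $k_d\to k$.

Integrate first over $x_1$, and then use Taylor's formula and the heat equation. This yields
$$\begin{aligned}Ea&=E\Big[A\Big(k_d+\frac{\theta V}{2d},\sigma^2\Big)1_{\{|V|\le2L\sqrt d\}}\Big]+o(1/d)\\&=A(k_d)-\frac{\theta^2}{4d}A''+o(1/d).\end{aligned}$$
The same formula holds for $E(ua)$, with $B$ in place of $A$. Hence $k_d-k=O(1/d)$. Eliminating $k_d$ and using (3.2), we get
$$I(F;\Phi)=K-\frac{y^2}{4qd}+o(1/d),\qquad\text{where }y=-\delta A'\theta.\tag{4.4}$$

Given $W$, the density of $x_1$ is proportional to $(1-x_1^2/(d+W))_+^{(d-3)/2}$. On $D_2$ it equals
$$\varphi(x_1)\Big(1+\frac W{2d}(x_1^2-1)+O(L^6/d)\Big).$$
On the same event, (4.3) gives
$$a=a_o(x_1)\Big(1-\frac{\theta W}{2d}(x_1-k)_++O(L^4/d)\Big).$$
By (4.1), uniformly for $|W|\le L\sqrt d$,
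$$E(\delta a1_{D_2}\mid W)=1+\frac{(m-y)W}{2d}+O(L^6/d),\qquad E(1_{D_2}\mid W)=1+O(L^6/d).$$

The likelihood ratio of $\bar F$ to $\Phi$ is $E(\delta a\mid W)$. The function $j(s,t)=s\log(s/t)-s+t$ is convex and homogeneous of degree one, so
$$\begin{aligned}I(\bar F;\Phi)&\le Ej\big(E(\delta a1_{D_2}\mid W),E(1_{D_2}\mid W)\big)+E[j(\delta a,1)1_{D_2^c}]\\&=\frac{(m-y)^2}{4d}+o(1/d).\end{aligned}$$
Choose $\theta$ so that $y=q\tau$. Then $y^2/q+(m-y)^2=\tau m$. Together with (4.2) and (4.4), this gives
$$R^*\ge K-\frac{\tau m}{4d}+o(1/d).\tag{4.5}$$

*Step 2: localization.* Let $\xi$ be $W$ clipped at $\pm d^{3/4}$, and set
$$\alpha=\frac\tau{2h''},\qquad b=A+\frac{\alpha(\xi-E\xi)}d+\frac1{d^2},\qquad\Gamma=\frac{\tau^2}{2h''}-\frac{\tau A''}2.$$
Note that $b\to A$ uniformly. For $F\in AS_d$ define
$$J=ua-h(b)-\frac\tau{2d}(a-b)W-(W-d^{3/4})_+.$$
We claim that
$$\sup_{F\in AS_d}EJ\le\Gamma/d+o(1/d).\tag{4.6}$$

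Suppose instead that, for some $\eta>0$ and infinitely many $d$, there is a shape with $EJ>(\Gamma+\eta)/d$. Since $E(b-a)>0$, fact (L) gives a probability measure $\nu$ on a segment such that
$$E_\nu J>(\Gamma+\eta)/d,\qquad\zeta:=E_\nu(b-a)>0.\tag{4.7}$$
Let $s$ be arclength on a line containing the segment, measured from the point nearest the origin. Unless $\nu$ is a point mass, its density is
$$e^{-\psi(s)}\propto e^{-s^2/2}\ell(s)^{d-1}.$$

By (C), $\nu$ is the law of $Q(Z)$, with $Q$ nondecreasing and 1-Lipschitz. For a point mass take $Q$ constant. Proposition 3.2(a) and (3.3) therefore apply to $r\circ Q$. In particular,
$$\Delta:=h(E_\nu a)-E_\nu(ua)\ge0.$$

Put $c=Q(0)$ and $t=s-c$, so that $|t|\le|Z|$. On the line, $W=W_0+2ct+t^2$, where $W_0\ge c^2-d$. Since $c$ is a median, $W\ge W_0$ with $\nu$-probability at least one half. Also, Jensen's inequality and (3.1) give $E_\nu h(b)\ge h(E_\nu a)+\zeta$.

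The constant $W_0$ contributes $\tau W_0\zeta/(2d)$ to the expectation of the third term of $J$. As $\zeta$ is bounded, this is at most $\zeta/2+(W_0-d^{3/4})_+/4$ for large $d$. Altogether,
$$E_\nu J\le-\Delta-\frac\zeta2-\frac{(c^2-2d)_+}4-\frac\tau{2d}E_\nu[(a-b)(2ct+t^2)].\tag{4.8}$$
By (3.3), the last term is $O((1+|c|)/d)$. Comparison with (4.7) shows that $c=O(\sqrt d)$, $\Delta\to0$ and $\zeta\to0$. Hence $E_\nu a\to A$ and $E_\nu(ua)\to B$.

*Step 3: the limiting segment.* Pass to a subsequence along which $r\circ Q$ and $Q-c$ converge locally uniformly. By (3.3) and the equality case of Proposition 3.2, the first limit is $(z-k)_+$, after reversing the line if necessary. Both $r$ and $Q$ are 1-Lipschitz, so the second limit has slope one on $[k,\infty)$.

A translate of the limiting law of $t$ therefore has density $\varphi$ on $(k,\infty)$. By (D), the ratio of its density to $\varphi$ is log-concave. A log-concave function that equals one on a half-line is at most one everywhere. Since the total mass is one, the ratio is identically one.

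Thus $Q(z)-c\to z$. By (3.3) and (4.1),
$$E_\nu[(a-b)t]\to-A',\qquad E_\nu[(a-b)t^2]\to A''.\tag{4.9}$$
Moreover, (D) and convexity give $\psi'(c+t)\to t$ for each fixed $t$.

Put $\rho=\ell'(c)/\ell(c)$ and $\beta=(d-1)\rho^2$. Then
$$\psi'(c+t)=c+t-\frac{(d-1)\rho}{1+\rho t},\qquad\psi''(c+t)=1+\frac\beta{(1+\rho t)^2}.$$
Taking $t=0$ shows that $(d-1)\rho=c+o(1)$. Hence $\rho\to0$ and $d\beta=c^2+o(1+c^2)$. Comparing $t=1$ with $t=0$ then shows that $\beta\to0$. It follows that $\psi''\ge1+\beta(1-o(1))$ on the part of the segment where $|t|\le\sqrt d$.

By (3.3), conditioning on this part changes $E_\nu a$ and $E_\nu(ua)$ by $o(1/d)$. Apply (C) and Proposition 3.2(a) to the conditional law, with $\sigma^{-2}=1+\beta(1-o(1))$. Using (3.2), we find
$$d\Delta\ge\tfrac12h''A'^2c^2-o(1+c^2).$$
Substitution of this and (4.9) into (4.8) yields
$$dE_\nu J\le-\tfrac12h''A'^2c^2+\tau A'c-\tfrac12\tau A''+o(1+c^2)\le\Gamma+o(1).$$
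This contradicts (4.7) and proves (4.6).

*Step 4: the upper bound.* The moments of the chi-squared distribution give
$$Eh(b)=B+\frac{h''\alpha^2}d+o(1/d),\qquad E(bW)=2\alpha+o(1),\qquad E(W-d^{3/4})_+=o(1/d).$$
Also,
$$\log\frac{dN_d}{d\Phi}=\frac{\tau W}{2d}-\frac{\tau^2}{4d}+O(d^{-2}).$$
By (4.6), uniformly over $F\in AS_d$,
$$\begin{aligned}I(F;N_d)&\le K+\frac1d\Big(\delta(\Gamma+h''\alpha^2-\tau\alpha)+\frac{\tau^2}4\Big)+o(1/d)\\&=K+\frac1d\Big(\frac{(1+q)\tau^2}4-\frac{\tau m}2\Big)+o(1/d)\\&=K-\frac{\tau m}{4d}+o(1/d).\end{aligned}$$
With (4.5), this determines $R^*$.

To bound $R$, we modify $N_d$ so that it belongs to $AS_d$. Let $\omega$ be the continuously differentiable convex function that is the identity above $-d^{3/4}$, constant below $-2d^{3/4}$, and quadratic in between. Take
$$g\propto\varphi\exp(\tau\omega(W)/(2d)).$$
The Hessian of the added exponent is $O(d^{-3/4})$, and $g/\varphi\ge1-o(1)$ uniformly. Thus $G\in AS_d$ for large $d$.

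We have $\omega(W)\ge W$, and the modification increases the normalizing constant by at most $\Phi(W<-d^{3/4})=o(1/d)$. Hence $I(F;G)\le I(F;N_d)+o(1/d)$ uniformly in $F$. This gives the expansion of $R$. The last two assertions follow from (1.2). □

### 4.2 *Several representers*

Morgenthaler and Hurvich also proposed representing a class by a pair of shapes. In high dimensions, even a subexponential number of shapes leaves the limiting value unchanged.

**PROPOSITION 4.2.** *Fix $0<\epsilon<1$, and let $n=n_d\ge1$ satisfy $\log n_d=o(d)$. Then, as $d\to\infty$,*
$$\inf_{G_1,\dots,G_n}\ \sup_{F\in AS_d}\ \min_iI(F;G_i)\longrightarrow K,$$
*whether or not the $G_i$ are required to lie in $AS_d$.*

PROOF. The choice $G_1=\Phi$ gives the upper bound. Suppose that the value is below some $K'<K$ for infinitely many $d$. Then a single $G$ satisfies $I(H_e;G)\le K'$ on a set of directions $e$ of spherical measure at least $1/n_d$.

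For a unit vector $e_0$, the set $\{e:|e\cdot e_0|>\eta\}$ has measure at most $2e^{-d\eta^2/2}$. For any fixed $j$ we can therefore choose, one after another, $j$ directions served by $G$ whose mutual inner products tend to zero. Under $\Phi$, the corresponding likelihood ratios converge jointly in law to $j$ independent copies of $\delta a_o(Z)$.

Let $Y_j$ be the average of these copies. By (3.3) and (3.4),
$$K'\ge K-E(Y_j\log Y_j).$$
As $j\to\infty$ we have $Y_j\to1$ almost surely. By convexity, $Y_j\log Y_j$ is uniformly integrable. Hence $K'\ge K$, a contradiction. □

## 5. Concluding remarks

The selection of a strongly unimodal shape does not require passing to a convex hull. The class itself contains a unique minimax member, whose likelihood gives a convex criterion for estimating location. In high dimensions, the rotations of one shape with a ball as its only gap form a prior that is least favorable up to $o(1/d)$. This shape is a multivariate counterpart of the densities $f_\lambda$ of Morgenthaler and Hurvich.

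Two questions are not settled here. On the line we have no closed form for $G^*$, and we do not know whether it is a mixture of the $f_\lambda$ alone. In high dimensions the lower bounds use asymmetric shapes, so for the centrally symmetric subclass we obtain only the upper bounds.
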